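# Subquadratic Time and Lower Bounds for the Optimal Reversal of a Sequence with Unequal Step Costs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how hard it is to find an exactly optimal strategy for reversing a sequence of length $p$ with $r$ registers when the steps have unequal costs. Dynamic programming does this in $O(rp^2)$ operations. For costs within a constant ratio of one another, we obtain $p^{3/2+o(1)}$ operations when $r=o(\ln p)$, and $O(p^{2-\epsilon})$ for some $\epsilon>0$ when $r=O(\ln p)$. We then show two limits on further improvement. When $r$ may be proportional to $p$, the problem is at least as hard as the decision form of $(\max,+)$-convolution of length $\Omega(p)$, even if the costs differ by a factor of at most $1+1/(2p)$. For arbitrary polynomially bounded integer costs and two registers, locating the first checkpoint in $k$ passes over the costs requires $\Omega(p/k)$ bits of memory. This last bound is unconditional.

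**Key-words:** Automatic differentiation, checkpointing, complexity, lower bounds

## 1 Introduction

The reverse mode of automatic differentiation needs the states of a computation from last to first, and states that are not stored must be recomputed. For steps of equal cost, A. Griewank [Griewank1992a] gave a strategy based on binomial coefficients. J. Grimm, L. Pottier and N. Rostaing-Schmidt [Grimm1996a] established the optimal time among all straight-line programs, and showed that about $\ln p/\ln 4$ registers asymptotically minimize the space-time product. For unequal costs they gave a recurrence, which they considered impractical. They also remarked, without proof, that the first checkpoint cannot be located exactly unless all the costs are stored. A. Walther [Walther2004a] later used a monotonicity property to solve the problem in time quadratic in $p$. We know of no faster exact algorithm for a general number of registers, and of no earlier nontrivial lower bound.

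Section 2 recalls the model and the classical tools. Section 3 gives a subquadratic exact algorithm for costs of bounded ratio and $r=O(\ln p)$, a range that includes the choice $r\sim\ln p/\ln4$. Its basis is a bound on how unbalanced an optimal strategy can be. The idea of tabulating only small subproblems and treating the top of the tree separately was used for approximately optimal search trees by L. Larmore [Larmore1987a], and by M. Karpinski, L. Larmore and W. Rytter [Karpinski1996a].

Section 4 considers nearly equal costs and at least about $\sqrt{2p}$ registers. We solve this case in $O(rp)$ operations and show that it contains a convolution problem of length $\Theta(\sqrt{rp})$. Section 5 proves the remark of [Grimm1996a] on memory, up to a logarithmic factor, for polynomially bounded integer costs and any fixed number of passes. It also shows that the remark fails when both $r$ and the ratio of the costs are fixed.

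## 2 Optimal Inversions with Unequal Costs

The material of this section is known in substance. We prove it in the form needed later.

### 2.1 Model of Algorithms

The values $u_p,\ldots,u_0$ must be printed in that order. Step $s$ computes $u_s$ from $u_{s-1}$ at a cost $t_s\ge0$. Put $a_j=t_1+\cdots+t_j$ and $P=p+1$.

For $0\le i<j\le P$, let $T_d(i,j)$ be the optimal time for reversing $u_i,\ldots,u_{j-1}$ with $d$ registers, not counting the one that holds $u_i$. We have $T_d(i,i+1)=0$, and $T_0(i,j)=\infty$ for $j>i+1$. In all other cases, by [Grimm1996a, Section 4],

$$T_d(i,j)=\min_{i<q<j}\ \bigl(a_q-a_i+T_d(i,q)+T_{d-1}(q,j)\bigr).\tag{1}$$

**Definition 1** *An inversion is a binary tree with root $(r,0,P)$. A node $(d,i,j)$ has $d\ge0$ registers, size $j-i$, and steps $i+1,\ldots,j-1$. The nodes of size 1 are the leaves. Every other node has an index $q$, a left child $(d,i,q)$ and a right child $(d-1,q,j)$, and contributes $a_q-a_i$ to the time.*

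The problem is to find an inversion of minimum time $T_r(0,P)$. The index of the root is the first checkpoint. Every subtree of an optimal inversion is optimal for its own root.

We count an addition, subtraction or comparison of costs as one operation. The costs are *$W$-balanced* if, after scaling, they all lie in $[1,W]$.

### 2.2 Repetition Numbers

Let $\rho_s$ be the number of times a given tree executes step $s$, so that its time is $\sum_s\rho_st_s$. Put $\beta(d,h)=\binom{d+h}{d}$. The following is the binomial bound of [Griewank1992a].

**Lemma 1** *In a tree whose root has $d$ registers, at most $\beta(d,h)-1$ steps satisfy $\rho_s\le h$. A node with $d$ registers and size at most $\beta(d,h)$ admits a tree with all $\rho_s\le h$.*

**proof** The step equal to the index of the root is executed once. The steps of the left child are executed once more than in the left subtree, and those of the right child as often as in the right subtree. Both claims follow by induction from $\beta(d,h)=\beta(d,h-1)+\beta(d-1,h)$. QED.

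Write $z^+=\max(z,0)$. Lemma 1 gives

$$\sum_s(h-\rho_s)^+\le\sum_{g<h}\beta(d,g)=\binom{d+h}{d+1}.$$

Suppose that the costs lie in $[1,W]$, and let $\omega$ be the total cost of the steps of $(d,i,j)$. For an optimal tree and every integer $h\ge1$, we obtain

$$T_d(i,j)\ \ge\ h\omega+\sum_s(\rho_s-h)^+-W\binom{d+h}{d+1}.\tag{2}$$

We shall also use

$$\binom{d+h}{d+1}=\frac{h}{d+1}\,\beta(d,h)=\frac{d+h}{d+1}\,\beta(d,h-1).\tag{3}$$

### 2.3 Short Intervals

The next argument follows D. Knuth [Knuth1971a] and F. Yao [Yao1980a].

**Lemma 2** *For $d\ge1$ and $i\le i'<j\le j'$,*

$$T_d(i,j)+T_d(i',j')\le T_d(i,j')+T_d(i',j).\tag{4}$$

*All the values $T_d(i,j)$ with $1\le d\le r$ and $j-i\le B$, together with optimal indices, can be computed in $O(rPB)$ operations.*

**proof** We have $T_1(i,j)=\sum_{i<s<j}(a_s-a_i)$. Hence, for $d=1$, the right side of (4) exceeds the left by $(j'-j)(a_{i'}-a_i)\ge0$.

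For $d\ge2$ we use induction on $d$, then on $j'-i$. We may assume $i<i'$ and $j<j'$. Let $q$ be an optimal index for $(d,i,j')$.

First let $j=i'+1$, so that $T_d(i',j)=0$.

- If $q\le i'$, split $(i,j)$ at $q$. Use $T_d(i',j')\le T_{d-1}(i',j')$, and apply (4) for $d-1$ to $q,i',j,j'$.
- If $q>i'$, split $(i',j')$ at $q$. Use $a_{i'}\ge a_i$, and apply (4) for $d$ to $i,i',j,q$.

Now let $j>i'+1$, and let $q'$ be an optimal index for $(d,i',j)$.

- If $q\le q'$, split $(i,j)$ at $q$ and $(i',j')$ at $q'$. Apply (4) for $d-1$ to $q,q',j,j'$.
- If $q>q'$, split $(i,j)$ at $q'$ and $(i',j')$ at $q$. Apply (4) for $d$ to $i,i',q',q$.

This proves (4). It follows that, for $d\ge2$, the least optimal index is nondecreasing in $i$ and in $j$. The index for $(i,j)$ can therefore be sought between those for $(i,j-1)$ and $(i+1,j)$. For fixed $d$ and $j-i$, the lengths of these searches telescope to $O(P)$. QED.

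Taking $B=P$ gives the quadratic bound $O(rp^2)$.

## 3 A Subquadratic Algorithm for Balanced Costs

Throughout this section the costs lie in $[1,W]$ and $r\ge2$.

### 3.1 Shape of an Optimal Inversion

We first show that right children are small. Put $\Gamma=256e^4W^3$.

**Lemma 3** *In an optimal inversion, consider a node of size $N$ with $d+1\ge2$ registers. The size $N'$ of its right child satisfies $(N')^{1+1/d}\le\Gamma N$.*

**proof** Suppose that $N'<4W\beta(d,d+1)$. Since $\beta(d,d+1)\le4^d$, we have $(N')^{1/d}\le16W$, and the claim follows from $N'\le N$.

Otherwise, let $h\ge d+1$ be the largest integer with $4W\beta(d,h)\le N'$. The steps of the child have total cost $\omega\ge N'/2$. By (2) and (3), its time is at least

$$h\omega-\frac{h\omega}{2(d+1)}.$$

Put $h'=\lfloor hd/(d+1)\rfloor$. Cut the interval of the child into as few pieces of size at most $\beta(d,h')$ as possible. Modify the inversion so that the parent splits off these pieces successively, from right to left. Each piece has $d$ registers. By Lemma 1, their times add up to at most $h'\omega\le h\omega-h\omega/(d+1)$. We thus save at least $N'h/(4(d+1))$.

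Each additional piece requires one more split, which costs at most $WN$. The number of additional pieces is less than

$$\frac{N'}{\beta(d,h')}<4W\,\frac{\beta(d,h+1)}{\beta(d,h')}=4W\prod_{g=h'+1}^{h+1}\Bigl(1+\frac dg\Bigr)\le4e^3W.$$

Indeed, the product has at most $3h/(d+1)$ factors, and $d/g<(d+1)/h$ in each. Optimality therefore gives

$$\frac{N'h}{d+1}\le16e^3W^2N.$$

Finally, $N'<4W\beta(d,h+1)\le4W(2eh/d)^d$, whence $(N')^{1/d}\le16eWh/(d+1)$. The last two inequalities give the claim. QED.

The next lemma bounds how far a path can descend before the size is halved.

**Lemma 4** *Fix $c>0$. In an optimal inversion, consider a node of size $N\ge4$ with $d\le c\ln N$ registers. Suppose that a descendant of size at least $N/2$ is reached from it by $x$ left edges and $y$ right edges. Then*

$$x=O(W^2N^{1/d}),\qquad y=O(W),$$

*with constants depending only on $c$.*

**proof** Let $k$ be the least integer with $\beta(d,k)\ge N$, and put $\kappa=(d+k)/d$. From $((d+k-1)/d)^d\le\beta(d,k-1)<N$ we get $\kappa\le2N^{1/d}$.

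If $z=k/d\le1$, then $N\le(2ed/k)^k$, so $1/c\le z\ln(2e/z)$. In all cases, therefore, $k\ge\gamma d$ for a constant $\gamma=\gamma(c)>0$.

Consider the repetition numbers in the subtree of the node. Its time is at most $k\omega$ by Lemma 1, so (2) and (3) yield

$$\sum_s(\rho_s-k)^+<WN\kappa.$$

Put $k^*=k+\lfloor4W\kappa\rfloor$. Fewer than $N/4$ steps have $\rho_s>k^*$. Hence more than $N/4-1$ steps of the descendant have $\rho_s\le k^*$. Within the subtree of the descendant, these steps are executed at most $k^*-x$ times. By Lemma 1,

$$\beta(d-y,k^*-x)>N/4.$$

On the other hand,

$$\beta(d,k^*)=\beta(d,k-1)\prod_{g=k}^{k^*}\Bigl(1+\frac dg\Bigr)<N\exp(5W\kappa d/k)\le N\exp\bigl(5W(1+1/\gamma)\bigr).$$

The ratio $\beta(d-y,k^*-x)/\beta(d,k^*)$ is thus at least $e^{-O(W)}$. By lowering only one of the two arguments, we see that this ratio is at most each of

$$\Bigl(\frac{k^*}{k^*+d}\Bigr)^x\le\exp\Bigl(-\frac{x}{5W\kappa}\Bigr)\qquad\text{and}\qquad\Bigl(\frac{d}{k^*+d}\Bigr)^y\le(1+\gamma)^{-y}.$$

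Both bounds follow. QED.

### 3.2 The Algorithm

Given $B\ge1$, call a node *long* if its size exceeds $B$. The algorithm never tabulates the times of long nodes. It only multiplies vectors, in the $(\min,+)$ sense, by matrices that contain the times it needs.

**Lemma 5** *Let $K\ge1$ and $1\le l<r$ be integers. Suppose that, in some optimal inversion, every long node is reached from the root by fewer than $K$ left edges and fewer than $l$ right edges. Then an optimal inversion can be found in*

$$O\Bigl(rPB+\binom{K+l-1}{l-1}P(\ln P)^2\Bigr)\tag{5}$$

*operations.*

**proof** Let $S_d(i,j)=T_d(i,j)$ for $1\le j-i\le B$, and $S_d(i,j)=\infty$ otherwise. We compute these tables by Lemma 2.

For $x,y\ge0$ and $d>y$, define matrices $M_d^{x,y}$ as follows. If $x=0$ or $y=0$, put $M_d^{x,y}=S_d$. Otherwise put

$$M_d^{x,y}(i,j)=\min\Bigl\{S_d(i,j),\ \min_{i<q<j}\bigl(a_q-a_i+M_d^{x-1,y}(i,q)+M_{d-1}^{x,y-1}(q,j)\bigr)\Bigr\}.$$

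Every finite entry is the time of a tree, so $M_d^{x,y}\ge T_d$. By induction, equality holds at $(i,j)$ whenever $(d,i,j)$ has an optimal tree whose long nodes are all reached by fewer than $x$ left edges and fewer than $y$ right edges.

Let $v$ be a vector of finite numbers indexed by an interval of length $L$. For $j$ in this interval, other than its first element, put

$$(v\otimes M)(j)=\min_{i<j}\bigl(v(i)+M(i,j)\bigr).$$

For $M=S_d$, the least minimizing $i$ is nondecreasing in $j$. Otherwise two minimizing intervals would be nested. Exchanging their right ends would give two intervals of size at most $B$, and (4) would give a contradiction. We can therefore compute $v\otimes S_d$ in $O(L\ln L)$ operations, by treating the middle value of $j$ and recursing on both sides [Aggarwal1987a].

For $x,y\ge1$ the definition gives

$$v\otimes M_d^{x,y}=\min\Bigl\{v\otimes S_d,\ \bigl((v-a)\otimes M_d^{x-1,y}+a\bigr)\otimes M_{d-1}^{x,y-1}\Bigr\},$$

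where the second term is omitted at the one index at which it is undefined. By Pascal's rule, a product by $M_d^{x,y}$ takes at most $2\binom{x+y}{y}-1$ products by the tables.

Put $M=M_{r-1}^{K,l-1}$ and define

$$F(1)=0,\qquad F(j)=\min_{1\le q<j}\bigl(F(q)+a_q+M(q,j)\bigr).\tag{6}$$

Then $F(j)\ge T_r(0,j)$. In the assumed optimal inversion, $M$ is exact at every right child of the leftmost branch. Hence $F(P)=T_r(0,P)$.

We evaluate (6) by halving the range of $j$. First solve the left half. Next pass all its contributions to the right half, by one product with $M$. The vector used is $F+a$ on the left half, and a constant larger than $Pa_p$ on the right half. This constant never affects the result, since $M\ge0$ and $F\le Pa_p$. Finally solve the right half.

There are $O(\ln P)$ levels of halving, which gives (5). Recording the minimizers allows us to recover the inversion. QED.

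### 3.3 Number of Operations

**Theorem 1** *Fix $c>0$. Suppose that the costs are $W$-balanced and that $2\le r\le c\ln p$.*

*(a) There is a constant $D=D(c)$ such that an optimal inversion can be found in*

$$O\Bigl(p^{3/2}(\ln p)^2\Bigl(\frac{DW^5\ln p}{r}\Bigr)^{r/2}\Bigr)$$

*operations. This is $p^{3/2+o(1)}$ if $W$ is fixed and $r=o(\ln p)$, or if $r$ is fixed and $W=p^{o(1)}$.*

*(b) For every fixed $W$ there is $\epsilon=\epsilon(c,W)>0$ such that $O(p^{2-\epsilon})$ operations suffice on the whole range of $r$.*

**proof** We may assume that $p$ is large. Fix an optimal inversion, and follow the quantity $N^{1/d}$ down from the root, where $N$ is the size and $d$ the number of registers. It decreases along a left edge. By Lemma 3, a right edge from $d+1$ to $d\ge1$ registers multiplies it by at most $\Gamma^{1/(d+1)}$. Since $\sum_{s=\lfloor r/2\rfloor+1}^r1/s\le1$,

$$N^{1/d}\le\Gamma P^{1/r}\qquad\text{whenever }d\ge\lfloor r/2\rfloor.\tag{7}$$

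Let $B\ge\sqrt P$. Consider a long node reached from the root by $x$ left edges and $y\le\lceil r/2\rceil$ right edges. Cut this path into phases, ending a phase as soon as the size falls below half its value at the start of the phase. There are at most $\Phi=1+\log_2(P/B)$ phases. Lemma 4, with $2c$ in place of $c$, applies to each phase without its last edge. Together with (7), it gives

$$x=O(W^5P^{1/r}\Phi),\qquad y=O(W\Phi).\tag{8}$$

(a) Take $B=\Gamma^{r/2}\sqrt P$ and $l=\lceil r/2\rceil$. By (7), no node with $\lfloor r/2\rfloor$ registers is long, and so none of its descendants is long. By (8), Lemma 5 applies with $K=O(W^5P^{1/r}\ln P)$. Since $l-1\le r/2$,

$$\binom{K+l-1}{l-1}\le\bigl(e(1+2K/r)\bigr)^{r/2}\le\sqrt P\,\Bigl(\frac{DW^5\ln p}{r}\Bigr)^{r/2}$$

for a suitable $D$. Increasing $D$ so that $DW^5/c\ge\Gamma$ also covers the term $rPB$ of (5).

(b) By (a), there is $c_0=c_0(c,W)>0$ such that $O(p^{7/4})$ operations suffice for $r\le c_0\ln p$. For larger $r$, the number $P^{1/r}$ is bounded.

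Take $B=P^{1-\eta}$ with $0<\eta<1/2$. For a constant $D'$ independent of $\eta$, both bounds in (8) are less than

$$K=l=\lceil D'(1+\eta\log_2P)\rceil.$$

Choose $\eta$ so small that $l\le r/2$ and $4^l\le\sqrt P$ for large $p$. Then no long node has $y=l$, so none has $y\ge l$. Lemma 5 gives $O(P^{2-\eta}\ln P+P^{3/2}(\ln P)^2)$ operations. QED.

## 4 Sequences where the Costs Are Nearly Equal

We call the costs *nearly equal* if they are $(1+1/(2p))$-balanced. This is the situation in which the formula for equal costs would be expected to help most. We show that, with many registers, choosing among the strategies it leaves tied already contains a convolution problem.

### 4.1 Optimal Inversions

**Definition 2** *A set $V\subseteq\{1,\ldots,p\}$ of $r$ elements is admissible if $p\in V$ and, for each $h$, the $h$th largest element exceeds its predecessor in $V\cup\{0\}$ by at most $h+1$. We call $h$ the rank of this element.*

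Admissible sets exist exactly when $r\le p<\beta(r,2)$.

**Lemma 6** *If the costs are nearly equal and $r\le p<\beta(r,2)$, then*

$$T_r(0,P)=2a_p-\max_{V\text{ admissible}}\ \sum_{s\in V}t_s,$$

*and an optimal inversion can be found in $O(rp)$ operations.*

**proof** The steps executed only once are the indices $v_1<v_2<\cdots$ on the rightmost branch. There are at most $r$ of them, so $\sum\rho_s\ge2p-r$.

Equality requires exactly $r$ such indices, with $v_r=p$. It also requires that each left child $(r-m+1,v_{m-1},v_m)$, where $v_0=0$, execute its steps once each. By Lemma 1, this can be done if and only if $v_m-v_{m-1}\le r-m+2$. Thus the cases of equality correspond to the admissible sets, and they have the times stated.

After scaling the costs into $[1,1+1/(2p)]$, these times are less than $2p-r+1$. Every other inversion takes time at least $2p-r+1$.

For the algorithm, let $G_m(j)$ be the best sum of $m$ chosen costs with $v_m=j$. Then

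$$G_m(j)=t_j+\max_{j-(r-m+2)\le i<j}G_{m-1}(i).$$

For each $m$ these are maxima over a sliding window, which a monotone queue computes in $O(p)$ operations. QED.

### 4.2 Example

Take $p=5$ and $r=3$. The admissible sets are

$$\{1,3,5\},\quad\{2,3,5\},\quad\{1,4,5\},\quad\{2,4,5\},\quad\{3,4,5\}.$$

For unit costs, each gives time 7. For the costs $(110,109,100,103,100)$, the best set is $\{1,4,5\}$, with time $1044-313=731$. No admissible set contains both of the two most expensive steps, because its last gap would be too long. The construction below exploits this dependence of the permitted gap on the rank.

### 4.3 A Lower Bound by Reduction from Convolution

The *convolution test* of size $N$ receives integers $X_i,Y_i$ for $0\le i<N$ and $Z_i$ for $0\le i\le2N-2$, all of absolute value at most $U\ge1$. It is *positive* if $X_i+Y_j>Z_{i+j}$ for some $i,j$. This is the decision form of $(\max,+)$-convolution studied in [Cygan2019a].

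**Theorem 2** *Let $\lceil N/n\rceil^2\le n\le N$. From a convolution test of size $N$ one can construct, in $O(N^2/n)$ arithmetic operations, a reversal problem and a threshold such that:*

- *$r=\Theta(n)$, $p=\Theta(N^2/n)$ and $r\le p<\beta(r,2)$;*
- *the costs are nearly equal positive integers, bounded by a polynomial in $N$ and $U$;*
- *the optimal time is below the threshold if and only if the test is positive.*

**proof** Cut $X$ and $Y$ into blocks of length $n$, padding them with $-2U$ and $Z$ with zeros. The test becomes the disjunction of $m=\lceil N/n\rceil^2\le n$ tests of size $n$. We replace $U$ by $2U$.

*Progressions.* For one small test $(X,Y,Z)$, define three tables on $\{0,\ldots,10n\}$ by

$$f_1(2i)=X_i,\qquad f_2(n+i)=-Z_i,\qquad f_3(2n+2j)=Y_j.$$

All three tables are zero on $\{6n,\ldots,10n\}$. Their remaining entries are fillers, equal to $-2U$. For $0\le y\le2n$ put

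$$\Psi(y)=\max_x\bigl(f_1(x)+f_2(x+y)+f_3(x+2y)\bigr).$$

Taking $x=6n$ shows that $\Psi(y)\ge0$. A positive sum uses no filler and has $x<6n$. Hence $x=2i<2n$, so that $x+2y<6n$. This forces $x+2y=2n+2j$ and $x+y=n+i+j$. Conversely, every pair $(i,j)$ occurs, with $y=n+j-i$. The small test is therefore positive if and only if $\Psi(y)>0$ for some $y$. We write $\Psi_1,\ldots,\Psi_m$ for the functions of the $m$ tests.

*Positions.* Put $G=80n$ and $r=G+2n+3m+1$. Define $w_{3m+1}=2n+1$ and, for $0\le h\le3m$,

$$w_h-w_{h+1}=\begin{cases}60n&\text{if 3 divides }h,\\G+h+1&\text{otherwise.}\end{cases}$$

Let $p=w_0+2n+G-1$, so that $p=\Theta(mn)$. We distinguish four kinds of positions.

- The $G+1$ *anchors* are $2n+1$, $w_0$, and the last $G-1$ positions.
- The two *reserves* are $E=[1,2n]$ and $E'=[w_0+1,w_0+2n]$.
- The *windows* are $[w_h,w_h+10n]$ for $1\le h\le3m$. Position $w_h+x$ has offset $x$.
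- All other positions are *forbidden*.

Windows $3k$, $3k-1$ and $3k-2$ carry the tables $f_1$, $f_2$ and $f_3$ of the $k$th test. We now give each position three scores, whose totals over $V$ are to be maximized lexicographically.

*First score.* Let $\sigma_1$ be $1$ on anchors, $0$ on reserves, $-1$ on windows and $-(3m+1)$ on forbidden positions.

A set containing a forbidden position scores less than $G+1-3m$. An admissible set without forbidden positions meets every window, because missing one would create a gap of at least $110n>r+1$. The score of an admissible set is therefore at most $G+1-3m$. Equality means that the set consists of all the anchors, one position in each window, $y$ positions of $E'$ and $2n-y$ positions of $E$, for some $0\le y\le2n$.

Let us determine when a set of this form is admissible. The last $G-2$ gaps equal 1. Every other gap is allowed to be as large as $G$, and only gaps between windows of the same test can exceed $70n$. The element in window $h$ has rank $G+y+h$. Thus the set is admissible exactly when the offsets $x_1,x_2,x_3$ of each test satisfy

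$$x_2-x_1\le y,\qquad x_3-x_2\le y.\tag{9}$$

Such sets exist, so in particular $r\le p<\beta(r,2)$.

*Second score.* Let $\sigma_2$ be minus the offset in windows carrying $f_1$, and the offset in windows carrying $f_3$. Let it be $-2m$ on $E'$ and zero elsewhere. Its total is the sum over the tests of $x_3-x_1-2y$. By (9), the maximum is zero, and it is attained exactly when every triple is a progression of difference $y$.

*Third score.* Let $\sigma_3$ be the table entry in each window, and zero elsewhere. Its maximum over the remaining sets is

$$\Psi^*=\max_y\sum_{k=1}^m\Psi_k(y).$$

All the terms are nonnegative, so $\Psi^*>0$ if and only if the original test is positive.

*Costs.* Put $Q=100nrU$ and $\delta=Q^2\sigma_1+Q\sigma_2+\sigma_3$. Since $|\sigma_2|\le10n$ and $|\sigma_3|\le2U$, maximizing the total of $\delta$ maximizes the three scores lexicographically. Put $H=5p\max|\delta_s|$ and $t_s=H+\delta_s$. The ratio of two costs is at most $(5p+1)/(5p-1)\le1+1/(2p)$. By Lemma 6,

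$$T_r(0,P)=2a_p-rH-Q^2(G+1-3m)-\Psi^*.$$

The threshold is this expression with $\Psi^*$ omitted. QED.

With $n=N$, the theorem shows that a bound $O(p^\theta)$, $\theta\ge1$, for nearly equal costs and unrestricted $r$ gives the bound $O(N^\theta)$ for the convolution test. In particular, the exponent $3/2$ of Theorem 1 cannot be extended to all $r$ without solving that test in $N^{3/2+o(1)}$ operations.

More generally, $rp=\Theta(N^2)$ in the construction, and we can arrange $r=\Theta(p^\alpha)$ for any fixed $\alpha\in[1/2,1]$. Improving Lemma 6 to $O((rp)^{\theta/2})$ for one such $\alpha$ would again give $O(N^\theta)$. These statements assume no conjecture. They make the exponent in Lemma 6 optimal if the test requires $N^{2-o(1)}$ operations, which is the hypothesis examined in [Cygan2019a].

## 5 A Lower Bound on Memory

Suppose now that a cost becomes known only when its step is executed. A *pass* reads $t_1,\ldots,t_p$ in order. The algorithm knows $p$ and $r$, has $S$ bits of memory, may be randomized, and must be correct with probability at least $2/3$. Its running time is not restricted.

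We use the disjointness theorem [Kalyanasundaram1992a, Razborov1992a]. If two parties hold sets $\mathcal A,\mathcal B\subseteq\{0,\ldots,n-1\}$, they must exchange $\Omega(n)$ bits to decide whether the sets intersect with probability of success at least $2/3$.

**Theorem 3** *Let $r\ge2$ and $p=200n+r+1$. An algorithm that computes the optimal time in $k$ passes, for positive integer costs of size $O(p^7)$, must have $kS=\Omega(n)$. For $r=2$, the same bound holds for computing the first checkpoint of an optimal inversion.*

**proof** First let $r=2$. An inversion is determined by the indices $1=q_1<\cdots<q_m$ on its leftmost branch, and its first checkpoint is $q_m$. With $q_{m+1}=P$, its time is

$$\sum_{h=1}^m\Bigl(a_{q_h}+\sum_{q_h<s<q_{h+1}}(a_s-a_{q_h})\Bigr)=\sum_{s=1}^pa_s-\sum_{h=1}^m(q_{h+1}-q_h-1)\,a_{q_h}.\tag{10}$$

We call the last sum the *gain*. We begin with a sequence that has many optimal inversions.

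Put $L=100n$, so that $p=2L+3$, and put $\Lambda=L^2/2$. Let $a_1=\Lambda$. The other positions form two zones, on which

$$a_{2+\xi}=\Lambda+4L+4\min(\xi,n),\qquad a_{L+3+\zeta}=\Lambda+5L+\min(\zeta,2n),$$

for $0\le\xi,\zeta\le L$. The indices $\{1,2,L+3\}$ give time at most $3\Lambda+9L+6nL\le1.65L^2$. The following choices are all worse.

- Four or more indices give time at least $2L^2$.
- No index in the first zone gives time at least $4L^2$.
- An index in the first zone and none in the second gives time at least $2\Lambda+L(L-4n)=1.96L^2$.

An optimal inversion therefore has exactly three indices, $1$, $2+\xi$ and $L+3+\zeta$. If $\xi>n$ or $\zeta>2n$, decreasing that offset by one strictly increases the gain. In the remaining range the gain is a constant plus

$$(L+\zeta-\xi)(4L+4\xi)+(L-\zeta)(5L+\zeta)=9L^2-(2\xi-\zeta)^2.$$

The optimal inversions are thus those with $\zeta=2\xi$ and $0\le\xi\le n$.

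Given $\mathcal A$ and $\mathcal B$, add $1/(4L)$ to $a_{2+\xi}$ for each $\xi\in\mathcal A$, and to $a_{L+3+2\xi}$ for each $\xi\in\mathcal B$. The sequence $a$ remains nondecreasing. The gains were integers, and each increases by at most $p/(4L)<1$. Every new optimum is therefore an old one.

For the old optimum with parameter $\xi$, the gain increases by $1/(4L)$ times

$$(L+\xi)\,\mathbf 1_{\xi\in\mathcal A}+(L-2\xi)\,\mathbf 1_{\xi\in\mathcal B}.\tag{11}$$

This quantity exceeds $L+n$ if and only if $\xi\in\mathcal A\cap\mathcal B$. If the sets intersect, an optimal first checkpoint thus names a common element. The optimal time also decides whether they intersect: together with $|\mathcal A|+|\mathcal B|$, it determines the maximum of (11) through (10).

To obtain positive integers, multiply all the costs by $4Lp^2$ and then add 1 to each. After the multiplication, all times are multiples of $p^2$. The addition increases each time by less than $p^2$. Hence every final optimum was optimal before, and the previous optimal time can be recovered by rounding down. The costs are now $O(p^5)$.

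The costs $t_1,\ldots,t_{L+2}$ depend only on $\mathcal A$, and the others only on $\mathcal B$. The two parties can simulate the algorithm by exchanging its memory. They then decide disjointness with $2kS+O(\ln n)$ bits in all, so $kS=\Omega(n)$.

For $r>2$, prepend $r-2$ steps of a fixed cost $H=O(p^7)$, larger than every time occurring above. An optimal inversion executes each of these steps once. Its rightmost branch therefore begins with the indices $1,\ldots,r-2$, which leaves the previous problem with two registers. The optimal time increases by exactly $(r-2)H$. QED.

Storing all these costs takes $O(p\ln p)$ bits. For $r\le p/2$ and a fixed number of passes, no algorithm can therefore save more than a logarithmic factor. Balanced costs behave differently.

**Theorem 4** *Fix $r\ge2$ and $W$. For $W$-balanced costs, the optimal time and an optimal first checkpoint can be computed in one pass while storing $O(p^{1-1/r})$ numbers.*

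**proof** By Lemma 3, every optimal index $q$ for $T_r(0,j)$ satisfies $j-q\le B$, where $B=(\Gamma P)^{1-1/r}$. It is thus enough to keep the last $O(B)$ values of $a_q$ and of $T_r(0,q)$.

Each value $T_{r-1}(q,j)$ required by (1) depends only on the stored values of $a$. We compute it by filling the row $T_{r-1}(q,\cdot)$, obtaining the values of $T_{r-2}$ recursively in the same way. At any moment, at most one row of length $O(B)$ is in use for each number of registers. QED.

## 6 Future Work

Our bounds on the number of operations do not match when there are few registers. Theorem 2 needs $r=\Omega(\sqrt p)$, and we have no superlinear lower bound in the range of Theorem 1. We also do not know whether a subquadratic algorithm exists for every fixed $r$ when the ratio of the costs is unrestricted.

The constants in Theorem 1 are large, and we have not implemented the algorithm. The procedure of Lemma 5 returns a valid inversion for any choice of $B$, $K$ and $l$. A cheap test of optimality would allow it to be run with smaller parameters than those of our proof.

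Finally, it remains to decide whether the exponent $1-1/r$ in Theorem 4 is the best possible.
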